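\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{openproblem}{Open Problem}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\dM}{\delta_{\mathsf M}}
\newcommand{\dA}{\delta_{\mathsf A}}

\title{Non-Interactive Zero Knowledge and Succinct Arguments\\
From Hardness of Noisy $k$-XOR Above The Moore Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider noisy $k$-XOR (sparse LPN) with constant $k\ge3$, $n^\beta$ samples and noise rate $n^{-\delta}$. Between the Moore bound $\beta=\delta+\frac k2(1-\delta)$ and the best known algorithms lies a region where short cycles exist but no efficient test is known. We show that if testing is hard for polynomial-size circuits at even one point strictly above the Moore bound, then there exist correlation-intractable hash functions for all circuits of any fixed polynomial size, and non-interactive zero-knowledge proofs for $\mathsf{NP}$. Through the compiler of Choudhuri, Jain and Jin, we also get batch arguments for $\mathsf{NP}$ and succinct non-interactive arguments for $\mathsf P$. All the proof systems use a common reference string. To our knowledge, none of these was known from an LPN-type assumption alone. The starting point is an approximate algorithmic Moore bound for random hypergraphs. As evidence for the assumption, we prove that the best known sample--noise tradeoff for finding cycles is optimal in a restricted model of adaptive local search.
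\end{abstract}

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=2cm,y=3.2cm]
\fill[black!15] (1,1)--(3,.5)--(3,0)--cycle;
\draw[->] (.6,0)--(5.4,0) node[right]{$\beta$};
\draw[->] (.6,0)--(.6,1.15) node[above]{$\delta$};
\draw[thick] (1,1)--(3,.5)--(3,0);
\draw[dotted] (3,.5)--(5,0);
\draw[thick,dashed] (1,1)--(3,0);
\foreach \x/\l in {1/1,3/{k/2},5/{k-1}} \node[below] at (\x,0) {$\l$};
\node[left] at (.6,1) {$1$};
\node at (1.5,.3) {Moore bound $\dM$};
\node at (2.9,.85) {Best algorithm $\dA$};
\node at (4.1,.55) {easy};
\end{tikzpicture}
\caption{Hardness at any interior point of the shaded triangle suffices for Theorem~\ref{thm:main}.}
\label{fig:region}
\end{figure}

\section{Introduction}

The noisy $k$-XOR problem asks whether a random system of $k$-sparse equations over $\F$ has a planted solution satisfying almost all of them. Throughout, $k\ge 3$, $\beta\in(1,k/2)$ and $\delta\in(0,1)$ are constants.

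\begin{problem}[Testing Noisy $k$-XOR]\label{prob:main}
Let $A$ have $m=\lfloor n^\beta\rfloor$ independent rows, each uniform among the vectors of weight $k$ in $\F^n$. Given $(A,y)$, distinguish
\[
\mathsf H_0:\ y\text{ is uniform},\qquad
\mathsf H_1:\ y=As+e\text{ with $s$ uniform and }e\sim\Bern(n^{-\delta})^{\otimes m}.
\]
We call $(k,\beta,\delta)$ \emph{hard} if every polynomial-size circuit family has advantage below $1/100$ for all large $n$.
\end{problem}

A \emph{cycle} is a nonempty set of rows summing to zero. A cycle much shorter than $n^\delta$ is unlikely to contain an error, so it yields a test. Two exponents describe the situation:
\[
\dM=\frac{k-2\beta}{k-2},\qquad \dA=\frac{k-1-\beta}{k-2}.
\]
Cycles of length $\widetilde O(n^{\dM})$ exist by the Moore bound \cite{FKO06,BKN26}. Bangachev \cite{Ban26}, extending Alon and Feige \cite{AF09}, finds cycles of length $n^{\dA+\epsilon}$ in polynomial time. He leaves open the triangle $\dM<\delta<\dA$ of Figure~\ref{fig:region}. We ask: \emph{what would hardness inside this triangle mean?} Our answer is that it would make the Fiat--Shamir transform provably sound for some of its main applications.

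Below, $\lambda$ is the security parameter and $|v|$ is Hamming weight. Indistinguishability means negligible advantage for circuits of size $\poly(\lambda)$. All constructions run in polynomial time.

\begin{theorem}\label{thm:main}
Suppose that some $(k,\beta,\delta)$ with $\delta>\dM$ is hard. Then the following exist, with $L=O(\lambda^2)$.
\begin{enumerate}
\item[(a)] \textbf{Correlation-intractable hashing.} Fix a polynomial input length and a polynomial size bound. For every circuit $f$ within these bounds with $L$ output bits, one can sample a hash function $h$ such that, except with negligible probability, no $x$ satisfies $h(x)=f(x)$. The description of $h$ is indistinguishable from one sampled without knowing $f$.
\item[(b)] \textbf{Somewhere extractable hashing.} For $D\le\poly(\lambda)$ and $i\in[2^D]$, one can sample a hash function from $2^D$ bits to $L$ bits whose description hides $i$. Single positions can be opened. The description, the openings and their verification have size $\poly(\lambda,D)$. A trapdoor maps each hash value to a bit, and except with negligible probability no hash value has a valid opening at position $i$ to the other bit.
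\item[(c)] \textbf{Non-interactive zero-knowledge (NIZK) proofs for $\mathsf{NP}$} in the common reference string model, with statistical soundness and computational zero knowledge.
\item[(d)] \textbf{Batch arguments for $\mathsf{NP}$ and succinct non-interactive arguments (SNARGs) for $\mathsf P$} in the same model, with the parameters of Fact~\ref{fact:cjj}.
\end{enumerate}
\end{theorem}

We prove (a)--(c) directly. Part (d) follows by giving (a) and (b) to the compiler of \cite{CJJ21}. One sufficient assumption is hardness of $3$-XOR with $n^{1.4}$ samples and noise $n^{-0.21}$. For comparison, the public-key encryption of \cite{ABW10} uses $n^{1.4}$ samples and noise $n^{-0.2}$, and the best known test at this density needs noise about $n^{-0.6}$. When $\beta$ is close to $k/2$, the exponent $\delta$ can be arbitrarily small.

\paragraph{Earlier Work.} Hashing as in (a) was built from circular-secure fully homomorphic encryption by Canetti et al.\ \cite{CCH19}, and from Learning With Errors (LWE) by Peikert and Shiehian \cite{PS19}. The known NIZKs from LPN need a second assumption: trapdoor hashing in \cite{BKM20}, or exponentially hard quadratic equations in \cite{DJJ24}. Likewise, the somewhat homomorphic encryption of \cite{CHKV25} combines sparse LPN with linearly homomorphic encryption. The missing ingredient has been compression. Dense LPN is known to provide some at noise rates that are broken in quasi-polynomial time \cite{AMR25}. Dao and Jain \cite{DJ24} found that the direct way to compress with sparse LPN works only where the problem is easy, and introduced a new assumption for this reason.

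\paragraph{The Tool: An Approximate Algorithmic Moore Bound.} Compression is in fact available everywhere above the Moore bound. We cannot efficiently cancel a vector completely with few rows, but we can cancel all but about $n^{\dM}$ of its coordinates.

\begin{theorem}\label{thm:short}
Fix $\gamma\in(\dM,1)$ and let $\ell=\lceil n^\gamma\rceil$. There is a constant $r$ such that, for large $n$, a matrix $A$ with $\lfloor m/2\rfloor$ random $k$-sparse rows has the following property with probability at least $1-e^{-\ell}$. Every $v\in\F^n$ with $|v|\ge\ell$ loses weight upon adding some $r$ rows. Hence a deterministic polynomial-time algorithm finds, for every $v$, a vector $z$ with
\[
|z|\le r|v|\qquad\text{and}\qquad |v+A^Tz|<\ell .
\]
\end{theorem}

This lets us apply a hidden linear map to a long vector and get a short, slightly noisy encoding of the result. A second difficulty is that a cheating prover chooses the input to the hash function and can aim for the noise. We therefore need an evaluation procedure that is correct on \emph{every} input. We arrange that each gate has $2^{O(R)}$ possible inputs and fails on each with probability $\lambda^{-\Omega(R)}$, where $R$ is the length of an error-correcting code.

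\paragraph{Evidence For The Assumption.} A \emph{searcher} has unlimited computing power but does not see $A$. It adaptively asks questions of the form ``are all these vectors rows of $A$?'' Negative answers are free. After a positive answer, those rows count as \emph{found} and their labels are revealed.

\begin{theorem}\label{thm:search}
There is $c>0$ such that a searcher which asks about at most $cn^{\dM}$ vectors at a time, and finds at most $cn^{\dA}$ rows, finds a cycle with probability $o(1)$. Its advantage in Problem~\ref{prob:main} is $o(1)$, even without noise.
\end{theorem}

The exponent $\dA$ is tight. The algorithm of \cite{Ban26} can be run as a searcher that asks for constant-length cycles in an auxiliary graph and stops after finding $O(n^{\dA+\epsilon})$ rows.

\section{Constructions}

We prove Theorem~\ref{thm:main} in four steps. The first is unconditional. The others assume that $(k,\beta,\delta)$ is hard and $\delta>\dM$.

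\paragraph{I. Shortening A Vector.} The algorithm of \cite{AF09,Ban26} treats a row as a graph edge when $k-2$ of its entries lie in a small set. We ask for only half as many on average. Along a path, the entries inside the set then pay for those outside it. Such weight-preserving moves are also the edges of Kikuchi graphs \cite{WEM19}.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Put $\rho=\ell/n$, $j=\lfloor k/2\rfloor-1$, $j'=\lceil k/2\rceil-1$, $g=(m/n)\rho^j$ and $g'=(m/n)\rho^{j'}$. Since $j+j'=k-2$,
\[
\Lambda:=gg'=\Theta\big(n^{(k-2)(\gamma-\dM)}\big).
\]
From $g\ge g'\ge\rho g$ we get $g\ge\sqrt\Lambda$ and $g'n\ge\sqrt\Lambda\,\ell$. Choose a constant $r_0$ with $\Lambda^{r_0}\ge n$ and let $r=2r_0+1$. Split the rows into $r$ batches of size $\Omega(m)$. List the support of each row in random order, and call its elements the entries of the row.

Fix $U\subseteq[n]$ of size $\ell$ and split it into parts $U_0,\dots,U_r$ of size $\Omega(\ell)$. Let $X_0=U_0$. For $1\le i<r$, set $j_i=j$ for odd $i$ and $j_i=j'$ for even $i$. Consider the rows of batch $i$ whose first entry is in $X_{i-1}$ and whose next $j_i$ entries are in $U_i$. Let $X_i$ be the set of their last entries.

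Define $x_0=\ell$ and $x_i=\min(n,(m/n)\rho^{j_i}x_{i-1})$. Then $x_{2i}=\min(n,g'n,\Lambda^i\ell)$, and every $x_i$ with $i\ge1$ is at least $x_*:=\min(n,\sqrt\Lambda\,\ell)$. Suppose that $|X_{i-1}|=\Omega(x_{i-1})$, and reveal batch $i$ row by row. While fewer than $n/2$ elements of $X_i$ are known, each row supplies a new one with probability $\Omega(\rho^{j_i}x_{i-1}/n)$. By the Chernoff bound, $|X_i|=\Omega(x_i)$ except with probability $e^{-\Omega(x_*)}$.

In the last batch, look for a row whose first entry is in $X_{r-1}$ and whose next $j+1$ entries are in $U_r$. As $x_{r-1}=\min(n,g'n)$, the expected number of these is
\[
\Omega(g\rho\,x_{r-1})=\Omega(\min(g,\Lambda)\,\ell)=\Omega(x_*).
\]
So one exists except with probability $e^{-\Omega(x_*)}$. Since $x_*\ge\ell n^{\Omega(1)}$, we can take a union bound over the at most $n^\ell$ sets $U$.

Now let $|v|\ge\ell$ and take $U$ inside the support of $v$. Tracing back from the last batch gives $r$ rows in which the last entry of each cancels the first entry of the next. There remain $2r_0(k-2)+k$ entries, counted with multiplicity. By construction, $1+r_0(k-2)+\lfloor k/2\rfloor$ of them are distinct elements of $U$. This is more than half, so adding these rows lowers the weight of $v$. The algorithm tries all $r$-tuples of rows and repeats, at most $|v|$ times, until none helps.
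\end{proof}

\paragraph{II. Compressing A Hidden Linear Map.} Fix constants $\gamma,\theta$ with
\[
\gamma>\dM,\qquad 1<\theta<\beta,\qquad \theta\gamma<\delta,
\]
and let $t=\lceil\log^2\lambda\rceil$ and $N=t\lambda$.

Let $\lambda\le n\le\poly(\lambda)$, $R\le\poly(\lambda)$ and $M\in\F^{R\times w}$, where $w\le\lfloor m/2\rfloor$. Draw random $k$-sparse matrices $A_1,\dots,A_t$ with $\lfloor m/2\rfloor$ rows each, and $B_1,\dots,B_t$ with $w$ rows each. Put $G=\mathrm{diag}(A_1,\dots,A_t)$ and $B=[B_1\cdots B_t]$. A \emph{table for $M$ in dimension $n$}, with key $S\in\F^{R\times tn}$, consists of
\[
G,\qquad B,\qquad Y=SG^T+E,\qquad Y'=SB^T+E'+M.
\]
All noise entries are independent. Those of $E$ are $\Bern(n^{-\delta})$, and each entry of $E'$ is the XOR of $t$ such bits.

\begin{lemma}\label{lem:table}
With a uniform secret key, a table for $M$ is indistinguishable from a table for $0$.
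\end{lemma}
\begin{proof}
First let $R=1$. Take $t$ independent instances of $\mathsf H_1$, the $i$-th having the rows of $A_i$ and $B_i$. Then $Y$ lists the labels of the $A_i$, and $Y'+M$ is the XOR of the label vectors of the $B_i$.

No polynomial-size circuit predicts a given label from the rest of its instance with probability $0.51$. Such a circuit succeeds with probability exactly $1/2$ under $\mathsf H_0$, so it would contradict hardness. Yao's XOR lemma \cite{GNW11} states that the XOR of $\omega(\log\lambda)$ independent copies of such a bit can be predicted only with negligible advantage. Hence each bit of $Y'+M$ is unpredictable from $G,B,Y$ and the other bits. By the next-bit hybrid argument, $Y'$ is indistinguishable from uniform given $G,B,Y$.

For general $R$, replace the rows of $Y'$ one at a time. The other rows of $Y$ and $Y'$ can be sampled from $G$ and $B$.
\end{proof}

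To \emph{apply} a table to $u\in\F^w$, run the algorithm of Theorem~\ref{thm:short} on each of the $t$ blocks of $B^Tu$. Concatenate the results into $z$, and output
\[
a=B^Tu+G^Tz,\qquad b=Y'u+Yz .
\]
The vectors $a$ and $z$ depend only on $G,B,u$, and
\begin{equation}\label{eq:apply}
b=Sa+Mu+E'u+Ez,\qquad |z|\le rkt|u|.
\end{equation}
If every $A_i$ has the property of Theorem~\ref{thm:short}, then also $|a|\le t\lceil n^\gamma\rceil$. So $a$ is sparse enough to be fed to a table of smaller dimension. This is the dimension reduction of \cite{BV11}, with many keys sharing one matrix as in \cite{PVW08}. The result is a form of trapdoor hashing \cite{DGI19}.

\begin{lemma}\label{lem:compress}
Fix constants $C\ge1$ and $\tau>0$. Let $\lambda\le R\le\lambda^C$ and $w\le\lambda^C$. Given $M\in\F^{R\times w}$, one can sample a secret $S\in\F^{R\times N}$ and a public deterministic map $u\mapsto(a,b)\in\F^N\times\F^R$ such that:
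\begin{enumerate}
\item The description of the map is indistinguishable from a \emph{blank} one, sampled without $M$.
\item For any fixed $\mathcal U\subseteq\F^w$ of size at most $2^{4R}$, except with negligible probability, $|b+Sa+Mu|\le\tau R$ for all $u\in\mathcal U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a constant $J$ with $\theta^J\delta\ge C+1$. For $0\le j\le J$, let $n_j=\lceil\lambda^{\theta^j}\rceil$ and draw a uniform key $S_j\in\F^{R\times tn_j}$. Table $j$ has dimension $n_j$ and key $S_j$. Table $J$ is a table for $M$, and table $j<J$ is a table for $S_{j+1}$. The widths are admissible by the choice of $J$ and because $\theta<\beta$. The secret is $S=S_0$.

On input $u$, set $u_J=u$. For $j=J,\dots,0$, apply table $j$ to $u_j$ to get $(a_j,b_j)$, and set $u_{j-1}=a_j$. Output $a=a_0$ and $b=\sum_jb_j$.

For the first claim, use Lemma~\ref{lem:table} to turn tables $0,1,\dots,J$ into tables for zero, in this order. When we reach table $j$, its key appears in no other table.

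For the second claim, fix the sparse matrices. Except with negligible probability, all the blocks $A_i$ have the property of Theorem~\ref{thm:short}. Summing \eqref{eq:apply} over $j$, the terms $S_ja_j$ with $j\ge1$ cancel, so
\[
b+Sa+Mu=\sum_j(E'_ju_j+E_jz_j).
\]
For a fixed $u$, the vectors $u_j,z_j$ do not depend on the noise. So the $R$ coordinates on the right are independent. Each is nonzero with probability at most
\[
\sum_j(1+rk)\,t\,|u_j|\,n_j^{-\delta}=O(t/\lambda)+O(t^2\lambda^{\theta\gamma-\delta})\le\lambda^{-\epsilon},
\]
where $\epsilon=(\delta-\theta\gamma)/2$ and $\lambda$ is large. The probability that some $u\in\mathcal U$ has more than $\tau R$ nonzero coordinates is at most $2^{4R}2^R\lambda^{-\epsilon\tau R}\le2^{-R}$.
\end{proof}

Note that $N$ does not depend on $C$. The input can be an arbitrarily large polynomial in the length of the output.

\paragraph{III. Hidden Circuits That Never Err.} We remove the noise between gates with an expander code \cite{SS96,Zem01}, in the spirit of fault-tolerant computation on codewords \cite{Spi96}. The following is known, and we include the short proof.

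\begin{fact}\label{fact:code}
There are constants $d$ and $\alpha=1/20000$ such that, for $R=d\lambda^2$, one can construct a linear code $\mathcal C\subseteq\F^R$ and a map $\Psi:\F^R\to\F^R$ with these properties. The code has dimension at least $R/2$ and contains the all-ones vector $\mathbf 1$. Each output bit of $\Psi$ depends on at most $d^2$ input bits. If $y\in\mathcal C$ and $|x+y|\le\alpha R$, then $|\Psi(x)+y|\le\alpha R/4$.
\end{fact}
\begin{proof}
A constant power of the Margulis graph \cite{HLW06} is $d$-regular on $V=\lambda^2$ vertices, with nontrivial normalized eigenvalues at most $\sigma=1/4000$ in absolute value. Index the coordinates by the edges of its bipartite double cover. For large $d$, the greedy Gilbert--Varshamov construction gives a linear code of length $d$, rate at least $3/4$ and distance above $d/50$ that contains the all-ones word. Let $\mathcal C$ consist of the words that restrict to a word of this code at every vertex. This imposes at most $R/2$ constraints.

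The map $\Psi$ decodes to the nearest local codeword at all left vertices, and then at all right vertices. A vertex fails only if it sees at least $d/100$ errors. So the set $X$ of failing left vertices has size at most $100\alpha V\le V/200$. A failing right vertex sends at least a $1/100$ fraction of its edges to $X$, which exceeds $|X|/V$ by at least $1/200$. By the eigenvalue bound, there are at most $200^2\sigma^2|X|\le\alpha V/4$ such vertices.
\end{proof}

From now on $R=d\lambda^2$ and $L=N+R\le2R$. A \emph{diagram} is a directed acyclic graph in which every non-input node has two ordered predecessors, possibly equal. A \emph{gate} is a map $g:\F^R\times\F^R\to\F^R$ whose $i$-th output bit depends only on the two $i$-th input bits. Each node $v$ will have a key $S_v\in\F^{R\times N}$. For $c=(a,b)\in\F^L$, write $\phi_v(c)=b+S_va$. We say that $c$ \emph{encodes} $y\in\mathcal C$ at $v$ if $|\phi_v(c)+y|\le\alpha R/2$.

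\begin{lemma}\label{lem:hidden}
Given a polynomial-size diagram with a gate $g_v$ at each non-input node, one can sample secret keys $S_v$ and public maps $H_v:\F^L\times\F^L\to\F^L$ such that:
\begin{enumerate}
\item The maps $H_v$ are jointly indistinguishable from blank ones, which depend only on the diagram.
\item Except with negligible probability, the following holds for every node $v$ with predecessors $p,q$, all $c,c'\in\F^L$, and all $y\in\mathcal C$. If $g_v(\phi_p(c),\phi_q(c'))$ is within distance $\alpha R$ of $y$, then $H_v(c,c')$ encodes $y$ at $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the inputs the zero key and visit the other nodes in topological order. The function
\[
(c,c')\longmapsto\Psi\big(g_v(\phi_p(c),\phi_q(c'))\big)
\]
is a polynomial map of degree at most $2d^2$. So it equals $M_v\,u(c,c')$, where $u(c,c')$ lists all monomials of at most this degree. The matrix $M_v$ has polynomial size and is efficiently computable from $g_v,S_p,S_q$. Apply Lemma~\ref{lem:compress} to $M_v$ with $\tau=\alpha/4$. Let $S_v$ be its secret, and let $H_v(c,c')$ be its output on $u(c,c')$.

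There are at most $2^{4R}$ pairs $(c,c')$. So, for all of them, $\phi_v(H_v(c,c'))$ is within $\alpha R/4$ of $M_v\,u(c,c')$. By Fact~\ref{fact:code}, the latter is within $\alpha R/4$ of $y$. A union bound over the nodes gives the second claim.

For the first claim, make the maps blank in reverse topological order. When we reach $v$, its successors no longer depend on $S_v$, and $M_v$ is independent of the randomness used at $v$. So Lemma~\ref{lem:compress} applies.
\end{proof}

To evaluate a diagram on a bit string $x$, place $(0,x_i\mathbf 1)$ at input $i$ and apply the maps $H_v$. If $c,c'$ encode $y,y'$ and $g_v(y,y')\in\mathcal C$, then $H_v(c,c')$ encodes $g_v(y,y')$. In particular, we can run any Boolean circuit with hidden gates, representing a bit $\mu$ by $\mu\mathbf 1$. The holder of $S_v$ reads the bit at $v$ as the majority of $\phi_v(c)$.

\paragraph{IV. Hash Functions and Proofs.} We now prove Theorem~\ref{thm:main}. Whenever the maps are not blank, we assume the event in the second claim of Lemma~\ref{lem:hidden}.

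\begin{proof}[Proof of (a)]
As in \cite{CCH19,PS19}, the hash function evaluates a hidden copy of $f$. Let $I\subseteq[R]$ be an information set of $\mathcal C$, so that $|I|\ge R/2$. For $i\in I$, let $w_i$ be the codeword whose restriction to $I$ is the $i$-th unit vector. Write $f'(x)$ for the last $R$ bits of $f(x)$.

Take a universal circuit for the given size bound, and supply the description of $f$ through constant gates. It computes $f'(x)_i\mathbf 1$ for each $i\in I$. Append a chain that starts from a constant gate with value $0$ and has one node for each $i\in I$, with gate $(y,y')\mapsto y+y'\odot w_i$. Here $\odot$ is the coordinatewise product, $y$ comes from the previous node, and $y'=f'(x)_i\mathbf 1$. Every value along the chain is a codeword. The last one, $y(x)$, agrees with $f'(x)$ on $I$.

Let $c(x)$ be the encoding computed at the last node, and let $S$ be the key there. Draw an independent uniform shift $\zeta\in\F^L$ and set
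\[
h(x)=c(x)+\zeta .
\]
The diagram does not depend on $f$, so Lemma~\ref{lem:hidden} gives indistinguishability.

Suppose that $h(x)=f(x)$ and $c(x)=(a,b)$. Then $b+y(x)$ agrees on $I$ with $\zeta'$, the last $R$ bits of $\zeta$. Since $c(x)$ encodes $y(x)$,
\[
|(\zeta'+Sa)_I|\le\alpha R/2\le|I|/4 .
\]
For each $a\in\F^N$, this has probability at most $e^{-|I|/8}\le e^{-R/16}$ over $\zeta$. As $N=o(R)$, except with negligible probability it holds for no $a$, and hence for no $x$.
\end{proof}

\begin{proof}[Proof of (b)]
We follow \cite{HW15}. Take the diagram $v_0,\dots,v_D$ in which both predecessors of $v_j$ are $v_{j-1}$. Hash $x$ with a Merkle tree that has leaves $(0,x_p\mathbf 1)$ and uses $H_{v_j}$ at height $j$. An opening lists the siblings along a path. The gate at $v_j$ returns its first or second argument, according to whether the path from leaf $i$ enters height $j$ from the left or the right. By Lemma~\ref{lem:hidden}, the index $i$ is hidden.

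Consider a valid opening of position $i$ to $\mu$. The leaf encodes $\mu\mathbf 1$. Each gate ignores the sibling, and Lemma~\ref{lem:hidden} allows the sibling to be any string. By induction, the root encodes $\mu\mathbf 1$ at $v_D$. So the trapdoor $S_{v_D}$ recovers $\mu$.
\end{proof}

\begin{proof}[Proof of (c)]
We first build a commitment, using an idea of \cite{Rot11}. Publish a uniform $\xi\in\F^{L+2\lambda}$ and a hidden circuit for $\omega\mapsto\langle\xi,\omega\rangle$, on a diagram that does not depend on $\xi$. Let $c(\omega)$ be its output encoding. To commit to a bit $\mu$, draw a uniform $\omega$ and send
\[
\big(c(\omega),\ \langle\xi,\omega\rangle+\mu\big).
\]
The opening is $\omega$. The key of the output node recovers $\mu$ for every choice of $\omega$. With blank maps, $c(\omega)$ is an $L$-bit function of $\omega$ that is independent of $\xi$. The commitment is then statistically hiding by the leftover hash lemma.

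The rest follows \cite{CCH19} and uses the protocol of \cite{FLS99} for directed Hamiltonicity on $\nu$ vertices. The prover commits to the adjacency matrix of a random directed $\nu$-cycle. On challenge $0$, it opens everything. On challenge $1$, it sends a random permutation mapping this cycle onto its witness. It also opens, as zeros, the entries that are mapped to non-edges. Run $L$ copies in parallel.

Define a circuit $f$ that extracts the $L$ committed matrices. For each copy it outputs $0$ if the matrix is a $\nu$-cycle, and $1$ otherwise. The reference string consists of the commitment parameters and the function $h$ from (a) for this $f$. The challenges are $h(x)$, where $x$ is the list of commitments.

\emph{Soundness.} Let the graph be non-Hamiltonian. If an extracted matrix is a $\nu$-cycle, challenge $1$ has no valid answer. Otherwise, challenge $0$ has none. So an accepted proof has $h(x)=f(x)$. Except for a negligible fraction of reference strings, no false statement has an accepted proof.

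\emph{Zero knowledge.} First make the maps of $h$ blank. The extraction key is now unused, so we can make the maps of the commitment blank too. The prover needs no secret key, so both changes are indistinguishable.

The simulator uses blank maps and picks uniform challenges. It commits to a random $\nu$-cycle for challenge $0$ and to the zero matrix for challenge $1$. It then sets $\zeta$ so that $h(x)$ equals the chosen challenges. Given the graph, it answers challenge $0$ honestly, and challenge $1$ with a uniform permutation and the required openings.

Blank commitments are statistically independent of their contents. So the real experiment with blank maps and the simulation are both statistically close to the following one. Draw commitments to zero and uniform challenges, which determine $\zeta$. Reveal a uniform cycle for challenge $0$, and a uniform permutation with zeros for challenge $1$. Draw each opening from its conditional distribution given the commitment and the revealed bit. This proves zero knowledge for one proof, and the transformation of \cite{FLS99} extends it to polynomially many.
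\end{proof}

Part (d) is an application of the following known compiler. It is stated in \cite{CJJ21} under LWE. That assumption is used there to obtain somewhere extractable hashing, which is also collision resistant, and correlation intractability for efficiently verifiable product relations. The latter is derived in \cite{HLR21} from correlation intractability for circuits, using list-recoverable codes.

\begin{fact}[\cite{CJJ21,HLR21}]\label{fact:cjj}
Hash functions as in (a) and (b) yield the following publicly verifiable non-interactive arguments in the common reference string model, sound against polynomial-size provers.
\begin{enumerate}
\item For $Q\le\poly(\lambda)$ statements, fixed in advance, of an $\mathsf{NP}$ relation with a circuit of size $K$: an argument of length $\poly(\lambda,K,\log Q)$ that all of them are true.
\item For a deterministic computation of time $T\le\poly(\lambda)$ on an input of length $p$: an argument with reference string and proof of length $\poly(\lambda,\log T)$, verified in time $p\cdot\poly(\lambda,\log T)$.
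\end{enumerate}
\end{fact}

\section{Hardness For Adaptive Local Search}

We now prove Theorem~\ref{thm:search}. Let $q=(n/m)^{1/(k-2)}$, so that $qn=\Theta(n^{\dA})$ and $q^2n=\Theta(n^{\dM})$. For $W\subseteq[n]$, call a set of rows \emph{$W$-closed} if no column outside $W$ meets exactly one of them. Call it a \emph{$W$-cluster} if it is also connected through columns outside $W$. We also use the \emph{binomial model}, in which each $k$-sparse vector is a row independently with probability $m/\binom nk$.

\begin{lemma}\label{lem:count}
There is $C=C(k)\ge1$ such that the following holds in both models. If $0<\kappa\le1$, $|W|\le\kappa qn$ and $1\le u\le\kappa^2q^2n$, then the expected number of $W$-clusters with $u$ rows is at most $\kappa^2q^2n\,(C\kappa)^u$.
\end{lemma}
\begin{proof}
The expectation is at most $m^u/u!$ times the probability that $u$ independent rows form a cluster. At the cost of a factor $2^u$, treat their $ku$ entries as independent and uniform.

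Choose a spanning tree on the rows, in at most $u^{u-2}\le e^uu!$ ways. For each tree edge, choose two entries that hold a common column outside $W$. Choose the entries that lie in $W$, and let $K$ be their number. The tree edges merge the other entries into $ku-K-(u-1)$ groups of equal entries. Order the groups, and choose those that repeat the column of an earlier group. Let $K'$ be their number. All choices after the tree contribute a factor $e^{O(u)}$.

A closed set uses at most $(ku-K)/2$ columns outside $W$. Hence $K'\ge(ku-K)/2-(u-1)$, that is, $K+2K'\ge(k-2)u+2$. The probability of a given pattern is therefore at most
\[
(|W|/n)^K\,n^{1-u}\,(ku/n)^{K'}\le e^{O(u)}\,n^{1-u}(\kappa q)^{(k-2)u+2}.
\]
Multiply by $m^ue^{O(u)}$ and use $mq^{k-2}=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Set $\kappa=1/(2e^4C)$ and $T=\kappa^2q^2n$. Choose $c$ so that questions have size at most $T/2$, and the found rows meet at most $\kappa qn$ columns. Work first under $\mathsf H_0$, where the labels can be counted among the searcher's coins.

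A minimal cycle is an $\emptyset$-cluster. Apply Lemma~\ref{lem:count} with $\sqrt{u/(q^2n)}$ in place of $\kappa$. The probability that $A$ has a cycle of length at most $T$ is at most
\[
\sum_{2\le u\le T}u\Big(C\sqrt{u/(q^2n)}\Big)^u=O\big(1/(q^2n)\big).
\]
In particular, the rows are distinct with probability $1-o(1)$. Given this, they follow the binomial model conditioned on having $m$ rows, an event of probability $n^{-O(1)}$. So it suffices to show that, in the binomial model, the searcher finds a cycle longer than $T$ with probability at most $ne^{-T}$.

Fix $W$ with $|W|\le\kappa qn$. A $W$-closed set $P$ is a disjoint union of clusters, so
\[
\mathbb E\sum_{P\ W\text{-closed},\ |P|\le T}e^{4|P|}\le\exp\Big(T\sum_{u\ge1}(e^4C\kappa)^u\Big)=e^T .
\]
Hence a $W$-closed set with $T/2\le|P|\le T$ exists with probability at most $e^{-T}$.

Let $\emptyset=F_0\subsetneq F_1\subsetneq\cdots$ be the successive sets of found rows, and let $W_i$ be the set of columns that $F_i$ meets. Condition on the coins and on all answers up to the moment $F_i$ is reached. This fixes $W_i$, and it conditions the rows outside $F_i$ on a decreasing event. Containing a $W_i$-closed set of size in $[T/2,T]$ is an increasing event. By Harris's inequality, the rows outside $F_i$ still contain one with probability at most $e^{-T}$.

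Suppose the found rows contain a cycle $Z$ with $|Z|>T$. Take the last $i$ with $|Z\setminus F_i|\ge T/2$. Then $|Z\setminus F_i|\le T$, and $Z\setminus F_i$ is $W_i$-closed. A union bound over $i$ gives the bound $ne^{-T}$.

So under $\mathsf H_0$ the found rows are linearly independent with probability $1-o(1)$. Linearly independent rows have uniform labels under $\mathsf H_1$ as well, at any noise rate. Every such transcript thus has the same probability under both hypotheses, and both claims follow.
\end{proof}

\section{Some Remarks}

\paragraph{Shortening Is Not An Attack.} The algorithm of Theorem~\ref{thm:short} may stall at weight about $n^{\dM}$, while a test needs weight zero. The proof of Theorem~\ref{thm:search} shows where a searcher gets stuck: it cannot supply the last $\Theta(n^{\dM})$ rows of a cycle. That theorem is a step towards the noise-sensitive hardness heuristic requested in \cite{Ban26}. It does not cover algorithms that process all the rows at once, such as the algebraic decoders that break some structured instances \cite{BLRS26}.

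\paragraph{Error Correction Under Encryption.} Bogdanov and Lee \cite{BL11} proposed reducing the noise of a code-based scheme homomorphically, and Brakerski \cite{Bra13} broke that proposal. In our construction every gate adds fresh noise under fresh keys. The keys depend on one another acyclically, so no circular security is assumed.

\paragraph{Efficiency and Other Regimes.} Theorem~\ref{thm:main} is a feasibility result. Its polynomial running times have very large exponents, which grow as $\delta$ approaches $\dM$. Our method gives nothing below the Moore bound.

\begin{openproblem}
Does hardness of Problem~\ref{prob:main} at a point with $\delta<\dM$ imply NIZK proofs for $\mathsf{NP}$?
\end{openproblem}

\end{document}
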